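\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\dm}{\Delta_{\min}}
\newcommand{\bp}{\noindent{\bf Proof.}\ }
\newcommand{\ep}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\title{Pooled Rate Sampling in 802.11 Systems:\\ A Smaller Regret Constant for MIMO Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rate Adaptation (RA) in 802.11 systems consists in learning, from acknowledgements, which (mode, rate) pair gives the highest throughput. For a stationary channel, Combes, Proutiere, Yun, Ok and Yi model this task as a bandit problem in which success probabilities decrease with the rate within each mode, and the throughput is unimodal on a graph $G$. Their algorithm G-ORS comes with the regret bound $(1+\epsilon)c_G\log T+O(\log\log T)$, and $c_G$ is stated to be optimal. We show that in general it is not. Under the same assumptions, we present P-ORS (Pooled Optimal Rate Sampling), whose regret on each instance is at most $c^\star\log T+O(1)$. The constant $c^\star\le c_G$ is given by an explicit recursion. It can be smaller than $c_G$ by an arbitrarily large factor on graphs of large degree, and it is optimal whenever $G$ links the consecutive rates of each mode. P-ORS can also be tuned to stay within an additive $O(h(T))$ of any prescribed algorithm, at all horizons and on all instances of the model. Here $h$ is any sufficiently regular subpolynomial function with $h(T)/\log T\to\infty$, a growth condition that cannot be relaxed in general. The regret is then at most $c^\star\log(T/h(T))+O(\sqrt{\log T})$.
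\end{abstract}

\section{Introduction}

An 802.11 transmitter chooses a MIMO mode and a rate for every packet, and learns only whether the packet got through. Finding the best pair requires trying worse ones. The throughput lost in this way over $T$ transmissions is called the regret.

Combes, Proutiere, Yun, Ok and Yi \cite{ors} cast this task as a Multi-Armed Bandit (MAB) problem with two structural properties. Within a mode, the success probability does not increase with the rate. Across all pairs, the throughput has a single local maximum on a known graph $G$. Their main result, for a stationary channel with success probabilities $\theta$, is the regret bound
\begin{equation}\label{eq:old}
(1+\epsilon)\,c_G(\theta)\log T+O(\log\log T),
\end{equation}
where $c_G(\theta)$ is a sum over the neighbours of the best pair. It is stated for ORS with one mode, and for G-ORS in general \cite[Theorems 6.1 and 8.2]{ors}. It is accompanied by a lower bound with the same constant, whose proof in the MIMO case is left to the reader \cite[Theorem 8.1]{ors}.

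The constant $c_G$ is the cost of ruling out the neighbours separately. But packets lost at some rate are also evidence against all higher rates of the same mode. When the best pair has several neighbours in another mode, one set of transmissions can help to rule out all of them. We determine exactly how much this saves. In particular, the MIMO lower bound of \cite{ors} is false for the model in which it is stated, and the leading term of \eqref{eq:old} can be reduced.

\medskip\noindent{\bf Contributions and paper organisation.} Sections 2 and 3 present the related work and the model. All results assume a stationary channel and the two structural properties above.
\begin{enumerate}
\item In Section 4 we define an explicit constant $c^\star(\theta)$. We prove that it is an asymptotic lower bound on regret when $G$ links the consecutive rates of each mode. We characterise when $c^\star<c_G$ and find the largest possible ratio. We also bound $c^\star$ independently of the number of rates and of the degree of $G$.
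\item In Section 5 we present P-ORS. On any graph, and with a tuning that does not depend on $\theta$, it improves \eqref{eq:old} to
\[
c^\star(\theta)\log T+O(1).
\]
For one mode and the line graph we have $c^\star=c_G$, and the gain is the removal of $\epsilon$ and of the $\log\log T$ term.
\item In the same section we show that P-ORS can retain the regret guarantees of any other algorithm on this model, at every horizon. The additive price can grow barely faster than $\log T$, and depends neither on $\theta$ nor on the number of pairs. For graphs as in item 1, we determine the trade-off between this price and the asymptotic regret up to $O(\sqrt{\log T})$.
\item In Section 6 we account for the dependence of packet durations on the rate. The optimal constant changes, and the same algorithm attains it.
\end{enumerate}

\section{Related work}

\subsection{RA mechanisms in 802.11 systems}

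The closest work is \cite{ors}, from which we take the model and the principle of exploring around a current best pair. Combes and Proutiere \cite{cognitive} apply that model to joint channel and rate selection, with a directed graph in which a pair has up to two neighbours on every other channel. Our results cover this graph, with channels in the role of modes.

For a single mode, monotonicity of the success probabilities has been built into Thompson sampling by Gupta, Eryilmaz and Srikant \cite{cots} and by Vinjam et al.\ \cite{joint}. The observation that one rate is informative about others is present there, and \cite{cots} gives a regret lower bound in the form of a linear program. We study how this effect combines with graphical unimodality, and solve the resulting program.

\subsection{Stochastic MAB problems}

For unimodal bandits without monotonicity, the sum over neighbours is the correct constant. It is attained by OSUB \cite{osub}, by unimodal Thompson sampling \cite{uts}, by IMED-UB \cite{imedub}, and, in the almost sure sense on a line, by MINTS \cite{mints}. For instance, the bound of \cite{uts} has the form $(1+\epsilon)c_G\log T+C(\theta,\epsilon)$. An algorithm that is uniformly good on all unimodal instances cannot go below $c_G$ (see Section 4.2).

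For general structures, Graves and Lai \cite{graves} express the optimal constant as the value of a semi-infinite program. Generic algorithms attain this value up to $o(\log T)$ under regularity conditions \cite{graves,ossb,spl,t2c}. Our first-order lower bound is an instance of this theory. What we add is the value of the program, its difference from $c_G$, and an algorithm with a sharper remainder and a guarantee at every horizon.

Two ingredients of P-ORS come from earlier work. Sums of empirical divergences over several arms are used for Lipschitz bandits in \cite{lipschitz}. Testing a candidate, and falling back on a standard algorithm if the test fails, is the scheme of \cite{endopt,t2c}. Simultaneous asymptotic and minimax optimality is known for unstructured bandits \cite{klucbpp}. Negative second-order terms of order $\log\log T$, and corresponding lower bounds, are studied in \cite{imed,shape,refining}. Our second-order lower bound follows the method of \cite{shape}, in which the alternative instance approaches the true one as $T$ grows.

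\section{Models and Objectives}

\subsection{Channel model}

There are $D\ge2$ decisions, each a (mode, rate) pair, divided among $M$ modes. Decision $d$ has a known rate $r_d>0$, and $\bar r=\max_d r_d$. Rates within a mode are distinct. Different modes may have different sets of rates. We write $l\preceq d$ if $l$ and $d$ have the same mode and $r_l\le r_d$, and $l\prec d$ if moreover $l\neq d$.

A transmission with decision $d$ succeeds with an unknown probability $\theta_d$, independently of the past. Its throughput is $\mu_d=r_d\theta_d$.

\subsection{Structural properties}

A graph $G$ without loops is given on the decisions. It may be directed. Let $\cN(d)$ be the set of (out-)neighbours of $d$, and $\gamma=\max_d|\cN(d)|$. We make the two assumptions of \cite[Section 8.2]{ors}.

\begin{assumption}[Monotonicity]\label{as:mon}
If $l\preceq d$, then $\theta_l\ge\theta_d$.
\end{assumption}

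\begin{assumption}[Graphical unimodality]\label{as:uni}
There is a decision $d^\star$ such that every $d\ne d^\star$ has a neighbour with strictly larger throughput.
\end{assumption}

The second assumption says that a path of increasing throughput leads from any decision to the unique best decision $d^\star$. Let $\Theta$ be the set of $\theta\in[0,1]^D$ that satisfy both. We write
\[
\mu^\star=\mu_{d^\star},\qquad \Delta_d=\mu^\star-\mu_d,\qquad \dm=\min_{d\ne d^\star}\Delta_d,\qquad p_d=\mu^\star/r_d .
\]
Thus $p_d$ is the success probability that $d$ would need in order to match $d^\star$. The next assumption is used for lower bounds only.

\begin{assumption}\label{as:lad}
For every decision, the next higher rate of the same mode, if there is one, is a neighbour.
\end{assumption}

\subsection{Objective}

Until Section 6, every transmission lasts one slot, as in \cite[Section 8.3]{ors}. Algorithms may be randomised and do not know the horizon. If $t_d(T)$ counts the uses of $d$ in the first $T$ slots, the regret of an algorithm $\pi$ is
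\[
R^\pi_\theta(T)=\sum_d\Delta_d\,\EE_\theta[t_d(T)].
\]
We call $\pi$ \emph{uniformly good} if $R_\theta^\pi(T)=o(T^\alpha)$ for all $\theta\in\Theta$ and $\alpha>0$. Unless stated otherwise, constants in $O(\cdot)$ may depend on everything except the time index.

\section{Lower bound on regret}

\subsection{Structured MAB}

Let $I(u,p)$ be the Kullback--Leibler (KL) divergence between Bernoulli laws with means $u$ and $p$. Set $I^+(u,p)=I(u,p)$ if $u<p$, and $I^+(u,p)=0$ otherwise. The neighbours whose rate is high enough to beat $d^\star$ form the set
\[
N=\{d\in\cN(d^\star):r_d>\mu^\star\}.
\]
For $d\in N$ we have $\theta_d<p_d<1$. The constant in \eqref{eq:old} is\footnote{The sum in \cite{ors} also includes neighbours with $r_d=\mu^\star$, whose terms are zero.}
\[
c_G(\theta)=\sum_{d\in N}\frac{\Delta_d}{I(\theta_d,p_d)} .
\]
We define $z_d$ for $d\in N$ recursively, by increasing rate, and then $c^\star$:
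\begin{equation}\label{eq:z}
z_d=\frac{\Big(1-\sum_{l\in N,\,l\prec d}z_l\,I^+(\theta_l,p_d)\Big)^+}{I(\theta_d,p_d)},
\qquad
c^\star(\theta)=\sum_{d\in N}z_d\Delta_d .
\end{equation}
In words, each neighbour supplies only the evidence that the lower rates of its mode have not already supplied. Note that $c^\star(\theta)>0$ if and only if $N\neq\emptyset$.

\begin{theorem}\label{th:low}
Suppose that Assumption \ref{as:lad} holds, and let $\theta\in\Theta$.
\begin{itemize}
\item[(i)] Every uniformly good algorithm $\pi$ satisfies $\liminf_{T\to\infty}R^\pi_\theta(T)/\log T\ge c^\star(\theta)$.
\item[(ii)] Suppose that, for some constant $A$ and some function $h\ge1$,
\begin{equation}\label{eq:unif}
R^\pi_\lambda(T)\le A\Big(h(T)+\frac{\log T}{\dm(\lambda)}\Big)\qquad\text{for all }\lambda\in\Theta,\ T\ge2 .
\end{equation}
Then $R^\pi_\theta(T)\ge c^\star(\theta)\log(T/h(T))-O(\log\log T)$.
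\end{itemize}
\end{theorem}

The proof is in Appendix B. Its main step is an exchange inequality. Among the sub-optimal decisions $l\preceq d$, a higher rate always gives at least as much evidence against $d$ per unit of regret. Hence nothing is gained by sampling a non-neighbour, or by sampling a neighbour more than is needed to rule it out.

\subsection{The value of exploiting monotonicity}

The next proposition, proved in Appendix C, compares the two constants.

\begin{proposition}\label{pr:cmp}
Let $\theta\in\Theta$, and let $\nu$ be the largest number of elements of $N$ in one mode.
\begin{itemize}
\item[(i)] $c^\star(\theta)\le c_G(\theta)$, with strict inequality if and only if there are $l\prec d$ in $N$ with $r_d\theta_l<\mu^\star$.
\item[(ii)] $c_G(\theta)\le\nu\,c^\star(\theta)$.
\item[(iii)] $c^\star(\theta)\le16M\bar r\,(\mu^\star/\dm)^2$.
\end{itemize}
\end{proposition}

For one mode and the line graph, $l\prec d$ in $N$ implies $l\prec d^\star\prec d$, and so $r_d\theta_l>\mu^\star$. The two constants then agree, which confirms the single-mode lower bound of \cite{ors}. They also agree if every decision is placed in a mode of its own, which makes Assumptions \ref{as:mon} and \ref{as:lad} void. So by Theorem \ref{th:low}, any algorithm that is uniformly good under Assumption \ref{as:uni} alone pays at least $c_G$.

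The difference is easiest to see when all transmissions in some mode fail. Then \eqref{eq:z} gives $\sum_{l\in N,\,l\preceq d}z_l=1/I(0,p_d)$ for every $d\in N$ in that mode. The mode contributes the \emph{sum} of the terms $\mu^\star/I(0,p_d)$ to $c_G$, but only their \emph{maximum} to $c^\star$. For instance, let the best pair be single-stream at 81 Mbit/s, with success probability $0.9$. Suppose it has double-stream neighbours at 81, 108 and 162 Mbit/s that always fail. They contribute about $218$ to $c_G$ and $122$ to $c^\star$.

\medskip\noindent{\it An unbounded ratio.} Take $M\ge2$ modes with the same $K\ge2$ rates $1=r_1<\dots<r_K\le2$, and the complete graph. Let $\theta_d=1/2$ for the lowest rate of the first mode, and $\theta_d=0$ otherwise. Then
\[
c^\star(\theta)=\frac{M}{2I(0,1/(2r_K))}\le\frac{M}{2\log(4/3)},
\qquad
c_G(\theta)\ge\frac{MK-1}{2\log2}.
\]
Thus $c_G$ admits no bound like (iii). Moreover $\nu=K$, and $c_G/c^\star\to K-1/M$ as $r_K\to1$. Since $M$ is arbitrary, the factor $\nu$ in (ii) cannot be improved.

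\section{Asymptotically Optimal Rate Selection algorithm}

\subsection{P-ORS algorithm}

P-ORS has two inputs. The first is an arbitrary algorithm $\cB$, called the baseline. The second is a function $h:[1,\infty)\to[1,\infty)$, which sets the loss that we accept relative to $\cB$. We call $h$ \emph{admissible} if $h(1)=1$, both $h(T)$ and $T/h(T)$ are nondecreasing, and
\[
h(T)/\log T\to\infty,\qquad \log h(T)=o(\log T).
\]

The algorithm keeps a candidate decision $a$ and runs in epochs $j=1,2,\dots$. An epoch consists of some test transmissions, called \emph{probes}, followed by a \emph{block} of $n_j=2^{j-1}$ slots. Let $s_d$ be the current number of probes of $d$, counted over all epochs. Let $\hat\theta_d$ be the fraction of them that succeeded, with $\hat\theta_d=0$ if $s_d=0$. Define
\[
\ell_j=\Big\lfloor\min\Big\{j^2,\frac{h(n_j)}{D}\Big\}\Big\rfloor,\qquad
\beta_j=\log\frac{Dj^2(\ell_j+1)^{2\gamma}\,n_j}{h(n_j)},\qquad
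\kappa_j=j+\log D .
\]
Here $\ell_j$ caps the number of probes of each decision, and $\beta_j$ is the evidence required to rule out a neighbour. The baseline sees only its own transmissions, and is paused between the blocks given to it.

\medskip\noindent\rule{\linewidth}{0.3mm}\\
{\bf Algorithm 1} Pooled Optimal Rate Sampling (P-ORS)\\[-2mm]
\rule{\linewidth}{0.3mm}

\noindent Choose any candidate $a$, and regard epoch $0$ as failed. For $j=1,2,\dots$, if $\ell_j=0$, declare the epoch failed and give its block to $\cB$. Otherwise:
\begin{enumerate}
\item {\it Level.} If epoch $j-1$ succeeded, let $\bar\theta$ be the fraction of successes in its block, and $m=n_{j-1}$. If it failed, probe $a$ until $s_a=\ell_j$, and let $\bar\theta=\hat\theta_a$ and $m=\ell_j$. Set
\[
x=r_a\big(\bar\theta-\sqrt{\kappa_j/m}\big),\qquad \cC=\{d\in\cN(a):r_d>x\}.
\]
\item {\it Pooled tests.} For each $d\in\cC$, by increasing rate, probe $d$ as long as $s_d<\ell_j$ and
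\[
Z_d:=\sum_{l\in\cC,\ l\preceq d}s_l\,I^+\big(\hat\theta_l,\,x/r_d\big)<\beta_j .
\]
The epoch succeeds if every test ends with $Z_d\ge\beta_j$, and fails otherwise.
\item {\it Block.} After a success, use $a$ for $n_j$ slots. After a failure, probe every decision $d$ until $s_d=\ell_j$, replace $a$ by a maximiser of $r_d\hat\theta_d$, and give $n_j$ slots to $\cB$.
\end{enumerate}
\vspace{-3mm}\noindent\rule{\linewidth}{0.3mm}\medskip

P-ORS never computes \eqref{eq:z}. The order of the tests produces this allocation.

\subsection{Regret of P-ORS}

Our main result is the following theorem, proved in Appendix D.

\begin{theorem}\label{th:main}
Let $G$ be any graph, $\cB$ any algorithm and $h$ admissible. For $\pi=$ P-ORS and every $\theta\in\Theta$:
\begin{itemize}
\item[(a)] $\EE[t_d(T)]\le z_d\log(T/h(T))+O(\sqrt{\log T})$ for $d\in N$, and $\EE[t_d(T)]=O(1)$ for every other $d\neq d^\star$. Hence
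\[
R^\pi_\theta(T)\le c^\star(\theta)\log\frac{T}{h(T)}+O(\sqrt{\log T}).
\]
\item[(b)] For every $T\ge1$,
\[
R^\pi_\theta(T)\le R^{\cB}_\theta(T)+3\,\bar r\,h(T).
\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:main}
With $h(T)=\exp\big((1+\log T)^{2/3}-1\big)$, P-ORS satisfies, for every $\theta\in\Theta$,
\[
R^\pi_\theta(T)\le c^\star(\theta)\log T+O(1).
\]
\end{corollary}

\bp This $h$ is admissible. If $N=\emptyset$, the regret is bounded by (a). Otherwise $c^\star(\theta)>0$, and the term $-c^\star(\theta)\log h(T)$ dominates $O(\sqrt{\log T})$. \ep

P-ORS is uniformly good, so \cite[Theorem 8.1]{ors} fails at every $\theta$ that meets the condition in Proposition \ref{pr:cmp}(i). Under Assumption \ref{as:lad}, P-ORS is asymptotically optimal for every admissible $h$.

Part (b) transfers the finite-time guarantees of the baseline. For example, Tsallis-INF has regret $O(\sqrt{DT})$ at all horizons for rewards in $[0,1]$, with a universal constant \cite{tsallis}. With this baseline, the algorithm of Corollary \ref{cor:main} also has regret $O(\bar r\sqrt{DT})$, with a universal constant, throughout $\Theta$.

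The next corollary shows that the two parts of the theorem leave little room for improvement.

\begin{corollary}\label{cor:sharp}
(i) Suppose that Assumption \ref{as:lad} holds and that $\cB$ is UCB1. Then any algorithm that satisfies (b) on all of $\Theta$ has regret at least $c^\star(\theta)\log(T/h(T))-O(\log\log T)$ at every $\theta\in\Theta$.

(ii) There are a system with two rates and a baseline $\cB$ with the following property. If $\pi$ is uniformly good and $R^\pi_\theta(T)\le R^\cB_\theta(T)+f(T)$ for all $\theta\in\Theta$ and all $T$, then $f(T)/\log T\to\infty$.
\end{corollary}

\bp (i) Run on rewards divided by $\bar r$, UCB1 has regret at most $8D\bar r^2\log T/\dm+5D\bar r$ \cite[Theorem 1]{ucb}. So (b) implies \eqref{eq:unif}, and Theorem \ref{th:low}(ii) applies.

(ii) Take one mode with neighbouring rates $1$ and $2$, and let $\cB$ always use rate $1$. For $\theta=(1/2,1/4-\eta)$ with $0<\eta<1/4$, the baseline has no regret. Theorem \ref{th:low}(i) gives
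\[
\liminf_{T\to\infty}\frac{f(T)}{\log T}\ge\frac{2\eta}{I(1/4-\eta,1/4)},
\]
and the right-hand side tends to infinity as $\eta\to0$. \ep

\section{Extension to rate-dependent packet durations}

Suppose now that a packet sent with decision $d$ lasts $1/r_d$ time units. Let $R_1^\pi(T)$ be $\mu^\star T$ minus the expected number of packets delivered by time $T$.

\begin{corollary}\label{cor:air}
Let $\theta\in\Theta$ and $c_1^\star(\theta)=\sum_{d\in N}z_d\Delta_d/r_d$. Then P-ORS satisfies $\limsup_T R_1^\pi(T)/\log T\le c_1^\star(\theta)$. Under Assumption \ref{as:lad}, every uniformly good $\pi$ satisfies $\liminf_T R_1^\pi(T)/\log T\ge c^\star_1(\theta)$.
\end{corollary}

\bp Let $k_d$ count the transmissions with $d$ completed by time $T$. Whether a transmission will be completed in time is known before its outcome. So the expected number of delivered packets is $\sum_d\theta_d\EE[k_d]$. Since $0\le T-\sum_dk_d/r_d\le\max_d1/r_d$, we obtain
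\[
R_1^\pi(T)=\sum_d\frac{\Delta_d}{r_d}\,\EE[k_d]+O(1).
\]
Also $t_d(\lfloor T\min_lr_l\rfloor)\le k_d\le t_d(\lceil T\bar r\rceil)$, where $t_d(n)$ refers to the first $n$ packets. The upper bound now follows from Theorem \ref{th:main}(a). The lower bound follows from Appendix B, which also treats the weights $\Delta_d/r_d$. \ep

The factors $1/r_d$ are missing from \cite[Lemma 4.1]{ors}, which carries the slotted constant over unchanged.

\section{Conclusion}

On a stationary MIMO link, monotone success probabilities can lower the cost of learning below what graphical unimodality alone allows. We computed this cost for graphs that link consecutive rates. P-ORS attains it while staying close to any chosen baseline at all horizons.

The results are theoretical. The constants hidden in Theorem \ref{th:main}(a) depend on the instance and can be large, and at short horizons P-ORS mostly follows its baseline. The gap between the remainders $O(\sqrt{\log T})$ and $O(\log\log T)$ remains open, as does the optimal constant without Assumption \ref{as:lad}.

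\appendix

\section{KL divergence}

For $u\in[0,1]$ and $p\in(0,1)$,
\[
I^+(u,p)=\int_0^p\frac{(v-u)^+}{v(1-v)}\,dv .
\]
This formula gives the first three facts below. For (K3), substitute $v=\rho v'$. The last fact holds because the binary entropy is at most $\log2$.
\begin{itemize}
\item[(K1)] $I^+$ is convex in $u$ and at most $\log\frac1{1-p}$. It is nondecreasing in $p$, with slope at most $\frac1{1-p}$.
\item[(K2)] If $u\le p$, then $I(u,p)\ge2(p-u)^2$ and $I(u,p)\ge(p-u)^2/(2p)$.
\item[(K3)] If $\rho\in(0,1)$, then $I^+(u,\rho p)\le\rho\,I^+(u,p)$.
\item[(K4)] $I(u,p)\ge(1-u)\log\frac1{1-p}-\log2$.
\end{itemize}

\section{Proof of Theorem \ref{th:low}}

Throughout this appendix, either $w_l=\Delta_l$ for all $l$, or $w_l=\Delta_l/r_l$ for all $l$. Let $c^w=\sum_{d\in N}w_dz_d$. The two lemmas do not use Assumption \ref{as:lad}.

\subsection{A linear program}

\begin{lemma}\label{lem:ex}
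Let $d\in N$ and $l\preceq l'\preceq d$, with $l,l'\ne d^\star$. Then
\[
I^+(\theta_l,p_d)/w_l\le I^+(\theta_{l'},p_d)/w_{l'} .
\]
\end{lemma}

\bp We may assume $\theta_l<p_d$, so that $\theta_{l'}\le\theta_l<p_d\le p_{l'}$. Then
\[
\frac{I(\theta_l,p_d)}{I(\theta_{l'},p_d)}
\le\frac{p_d-\theta_l}{p_d-\theta_{l'}}
\le\frac{p_{l'}-\theta_l}{p_{l'}-\theta_{l'}}
=\frac{\mu^\star-r_{l'}\theta_l}{\Delta_{l'}}
\le\frac{\Delta_l}{\Delta_{l'}}\le\frac{w_l}{w_{l'}} .
\]
The first inequality holds because $I(\cdot,p_d)$ is convex and vanishes at $p_d$. The second holds because $(p-\theta_l)/(p-\theta_{l'})$ is nondecreasing in $p>\theta_{l'}$. The last two use $r_l\le r_{l'}$. \ep

\begin{lemma}\label{lem:lp}
The minimum of $\sum_{l\ne d^\star}w_ly_l$ over $y\ge0$, subject to
\begin{equation}\label{eq:lp}
\sum_{l\preceq d,\ l\ne d^\star}y_l\,I^+(\theta_l,p_d)\ge1\qquad\text{for all }d\in N,
\end{equation}
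equals $c^w$. It is attained by $z$, extended by zero outside $N$.
\end{lemma}

\bp The vector $z$ is feasible by \eqref{eq:z}. We transform any feasible $y$ into $z$ without increasing its cost. To \emph{move} an amount $\eta$ from $l$, decrease $y_l$ by $\eta$ and increase $y_{l'}$ by $\eta w_l/w_{l'}$, where $l'$ is the lowest element of $N$ with $l\prec l'$. If there is no such $l'$, only decrease $y_l$. A move does not increase the cost. By Lemma \ref{lem:ex}, it preserves every constraint except possibly the one indexed by $l$.

First move all of $y_l$ from each $l\notin N$. These decisions index no constraint. Then go through $N$ by increasing rate. On reaching $d$ we have $y_l=z_l$ for all $l\prec d$, so feasibility gives $y_d\ge z_d$. Move the amount $y_d-z_d$ from $d$. The constraint indexed by $d$ still holds, by \eqref{eq:z}. At the end, $y=z$. \ep

\subsection{Confusing parameters}

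Let $d\in N$ and $q=p_d+\epsilon$, with $\epsilon>0$ small. Define
\[
\lambda_l=\max(\theta_l,q)\ \text{ if }l\preceq d,\qquad \lambda_l=\theta_l\ \text{ otherwise}.
\]
Call $l$ \emph{raised} if $\lambda_l>\theta_l$. The decision $d$ is raised. For small $\epsilon$ we have $q<1$, and $d^\star$ is not raised, because $d^\star\prec d$ implies $\theta_{d^\star}>p_d$.

The vector $\lambda$ satisfies Assumption \ref{as:mon}. It also satisfies Assumption \ref{as:uni}, with best decision $d$:
\begin{itemize}
\item $d^\star$ has the neighbour $d$, whose throughput is now $\mu^\star+r_d\epsilon$.
\item Any other decision that is not raised keeps its strictly better neighbour.
\item If $l\prec d$ is raised, the next higher rate of its mode also has success probability $q$. It is therefore strictly better, and it is a neighbour by Assumption \ref{as:lad}.
\end{itemize}
Hence $\lambda\in\Theta$. A raised $l\prec d$ has gap $(r_d-r_l)q$ under $\lambda$, so $\dm(\lambda)=r_d\epsilon$ for small $\epsilon$.

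\subsection{Change of measure}

Assume $N\neq\emptyset$, and let $e_l=\EE_\theta[t_l(T)]$. We bound $\sum_lw_le_l$ from below. Only horizons with $\sum_lw_le_l\le c^w\log T$ need to be considered, and for these $\sum_{l\neq d^\star}e_l\le C\log T$. Here and below, $C$ denotes constants independent of $T$ and of small $\epsilon$.

Fix $d\in N$ and the corresponding $\lambda$. By the chain rule \cite[Lemma 15.1]{book} and (K1), the divergence between the laws of the first $T$ slots under $\theta$ and $\lambda$ is
\[
\mathrm{KL}=\sum_{l\preceq d,\ l\ne d^\star}e_lI^+(\theta_l,q)
\le\sum_{l\preceq d,\ l\ne d^\star}e_lI^+(\theta_l,p_d)+C\epsilon\log T .
\]
For $F=\{t_{d^\star}(T)\le T/2\}$, Markov's inequality gives $\PP_\theta(F)\le C\log T/T$ and $\PP_\lambda(F^c)\le2R^\pi_\lambda(T)/(Tr_d\epsilon)$. The Bretagnolle--Huber inequality \cite[Theorem 14.2]{book} states that $\PP_\theta(F)+\PP_\lambda(F^c)\ge\frac12e^{-\mathrm{KL}}$. Therefore
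\[
\sum_{l\preceq d,\ l\ne d^\star}e_lI^+(\theta_l,p_d)\ge
\log T-\log\Big(\log T+\frac{R^\pi_\lambda(T)}{\epsilon}\Big)-C\epsilon\log T-C .
\]
If the right-hand side is at least $L$ for every $d\in N$, then $\sum_lw_le_l\ge c^wL$. This is trivial for $L\le0$, and follows from Lemma \ref{lem:lp} applied to $e/L$ otherwise.

For (i), fix $\epsilon$. We can take $L=(1-C\epsilon-o(1))\log T$, and then let $\epsilon\to0$. For (ii), choose $\epsilon=1/\log T$. By \eqref{eq:unif}, $R^\pi_\lambda(T)/\epsilon\le Ch(T)(\log T)^3$, so we can take $L=\log(T/h(T))-3\log\log T-C$. \ep

\section{Proof of Proposition \ref{pr:cmp}}

(i) By \eqref{eq:z}, $z_d\le1/I(\theta_d,p_d)$. If no pair $l\prec d$ in $N$ has $\theta_l<p_d$, equality holds for all $d$. Otherwise choose such a pair with $r_d$ minimal. Then $z_l=1/I(\theta_l,p_l)>0$, so $z_d<1/I(\theta_d,p_d)$.

(ii) For $d\in N$, the feasibility of $z$ and Lemma \ref{lem:ex} give
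\[
1\le\sum_{l\in N,\ l\preceq d}z_lI^+(\theta_l,p_d)\le\frac{I(\theta_d,p_d)}{\Delta_d}\sum_{l\in N,\ l\preceq d}z_l\Delta_l .
\]
Thus each term of $c_G$ is at most the contribution of its mode to $c^\star$.

(iii) For $l\in N$ let $q_l=(\theta_l+p_l)/2=p_l(1-\Delta_l/(2\mu^\star))$. In each mode, select the lowest element of $N$, if any. Having selected $l$, select the lowest $d\succ l$ in $N$ with $p_d<q_l$, and continue as long as possible. Put $y_l=1/I(\theta_l,q_l)$ for selected $l$, and $y_l=0$ otherwise.

For every $d\in N$, the last selected $l\preceq d$ has $q_l\le p_d$, so $y$ satisfies \eqref{eq:lp}. Since $q_l-\theta_l=\Delta_l/(2r_l)$ and $q_l\le\mu^\star/r_l$, (K2) gives $\Delta_ly_l\le8r_l\mu^\star/\dm$. Each selected rate is at most $1-\dm/(2\mu^\star)$ times the next selected rate of its mode. So the selected rates of a mode sum to at most $2\bar r\mu^\star/\dm$. Lemma \ref{lem:lp} completes the proof. \ep

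\section{Proof of Theorem \ref{th:main}}

{\bf Notations.} We generate the outcomes in advance, from independent Bernoulli sequences. For each decision there is one sequence for its probes, one for its uses by $\cB$, and one for each epoch in which it may be used in a successful block. This does not change the law of the process. Let $\hat\theta_{d,s}$ be the mean of the first $s$ probe outcomes of $d$. Let $\bar\theta_{d,j}$ be the mean of the $n_j$ outcomes reserved for $d$ in the block of epoch $j$.

The sequences $\ell_j$ and $\beta_j$ are nondecreasing, and $\beta_j>0$. Admissibility gives $\ell_j/j\to\infty$ and $\beta_j/j\to\log2$. Up to the end of epoch $j$, every $s_d$ is at most $\ell_j\le j^2$. Let $J=\lfloor\log_2T\rfloor+1$. The first $T$ slots lie in epochs $1,\dots,J$, and $n_J\le T$.

\subsection{Wrong successes, and proof of (b)}

By Assumption \ref{as:uni}, there is $\rho\in(0,1)$ such that every $a\ne d^\star$ has a neighbour $d$ with $\mu_d>0$ and $\mu_a\le\rho\mu_d$. Let $W_j$ be the event that epoch $j$ succeeds with a candidate other than $d^\star$.

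\begin{lemma}\label{lem:wrong}
$\PP(W_j)\le e^{-2j}+D(\ell_j+1)^{2\gamma}e^{-\beta_j/\rho}$.
\end{lemma}

\bp We may assume $\ell_j\ge1$. The level $x$ is computed from one of at most $2D$ means, $\hat\theta_{a,\ell_j}$ or $\bar\theta_{a,j-1}$, each with a deterministic sample size. By Hoeffding's inequality and a union bound,
\[
\PP(x\ge\mu_a)\le2De^{-2\kappa_j}\le e^{-2j}.
\]

Define $Y_l=\max_{1\le s\le\ell_j}sI^+(\hat\theta_{l,s},\theta_l)$. These variables are independent and nonnegative. If $\theta_l\in\{0,1\}$, then $Y_l=0$ almost surely. Otherwise, for $0\le i<s$,
\[
\PP(\hat\theta_{l,s}=i/s)\,e^{sI(i/s,\theta_l)}=\binom si\Big(\frac is\Big)^i\Big(1-\frac is\Big)^{s-i}\le1 .
\]
Summing over $s$ and over $i<s\theta_l$ gives $\EE[e^{Y_l}]\le1+\sum_{s\le\ell_j}s\le(\ell_j+1)^2$.

Suppose that $W_j$ occurs with candidate $a$, and that $x<\mu_a$. Take a neighbour $d$ of $a$ as in the definition of $\rho$. Then $d\in\cC$, and by Assumption \ref{as:mon}, $x/r_d<\rho\theta_d\le\rho\theta_l$ for all $l\preceq d$. By (K1) and (K3), the term of $Z_d$ indexed by $l$ is at most $\rho Y_l$. (If $\theta_l=1$, this term is zero.) Hence
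\[
\beta_j\le Z_d\le\rho\sum_{l\in\cN(a)}Y_l .
\]
For fixed $a$, Markov's inequality gives $\PP(\sum_{l\in\cN(a)}Y_l\ge\beta_j/\rho)\le(\ell_j+1)^{2\gamma}e^{-\beta_j/\rho}$. A union bound over $a$ completes the proof. \ep

Regret is incurred in baseline slots, in probes, and in the blocks of wrong successes. During the first $T$ slots, the baseline makes at most the first $T$ decisions of a run of $\cB$ on its own outcome sequences. As gaps are nonnegative, their expected cost is at most $R^\cB_\theta(T)$. There are at most $D\ell_J\le h(T)$ probes. Finally, Lemma \ref{lem:wrong}, $\rho<1$ and the definition of $\beta_j$ give
\[
\sum_{j\le J}n_j\PP(W_j)\le\sum_{j\ge1}2^{j-1}e^{-2j}+\sum_{j\le J}\frac{h(n_j)}{j^2}\le0.2+\frac{\pi^2}6h(T)\le2h(T).
\]
Each slot costs at most $\bar r$, which proves (b).

\subsection{The candidate settles on $d^\star$}

Put $\epsilon=\dm/(4\bar r)$ and $\delta_j=2\bar r\sqrt{\kappa_j/n_{j-1}}=O(\sqrt j\,2^{-j/2})$. Choose $j_0\ge1$ such that, for all $j>j_0$, no rate lies in $(\mu^\star-\delta_j,\mu^\star)$, and
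\begin{equation}\label{eq:j0}
\beta_j\le j\le\kappa_j\le\epsilon^2\ell_j,\qquad
\delta_j\le2\bar r\epsilon,\qquad
3\epsilon\log(\mu^\star/\delta_j)-\log2\ge\epsilon j .
\end{equation}
The last condition can be met because $\frac32\log2>1$. For $j>j_0$, let $H_j$ be the event that
\[
|\hat\theta_{d,\ell_j}-\theta_d|\le\epsilon\ \text{ for all }d,\qquad\text{and}\qquad
|\bar\theta_{d^\star,j-1}-\theta_{d^\star}|<\sqrt{\kappa_j/n_{j-1}} .
\]
By Hoeffding's inequality and \eqref{eq:j0}, $\PP(H_j^c)\le(2D+2)e^{-2j}$. On $H_j$, two things hold.

First, if epoch $j$ fails, the new candidate is $d^\star$, since all throughputs are then estimated within $\dm/4$.

Second, if the candidate is $d^\star$, the epoch succeeds. Indeed, both cases of Step 1 give $x\ge\mu^\star-2\bar r\epsilon>0$. Since $\Delta_d\ge4\bar r\epsilon$, (K2) shows that for $d\in\cC$,
\begin{equation}\label{eq:crude}
|\hat\theta_d-\theta_d|\le\epsilon\quad\Longrightarrow\quad x/r_d-\hat\theta_d\ge\epsilon\ \text{ and }\ Z_d\ge2\epsilon^2s_d .
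\end{equation}
So a test that reaches $s_d=\ell_j$ has $Z_d\ge\beta_j$.

Now define
\[
\tau=2+\max\big(\{j_0\}\cup\{j>j_0:W_j\cup H_j^c\text{ occurs}\}\big).
\]
By Lemma \ref{lem:wrong}, $\PP(W_j)\le e^{-2j}+2^{-(1/\rho+o(1))j}$. As $\rho<1$, the series $\sum_{j>j_0}2^j\PP(W_j\cup H_j^c)$ converges, and therefore
\begin{equation}\label{eq:tau}
\EE[2^\tau]<\infty .
\end{equation}
Epoch $\tau-1$ either succeeds with candidate $d^\star$, or fails and selects $d^\star$. By induction, every epoch $j\ge\tau$ succeeds with candidate $d^\star$. In every epoch $j>\tau$, the only probes are those of Step 2, and
\begin{equation}\label{eq:reg}
\mu^\star-\delta_j<x<\mu^\star,\qquad \cC=N\cup N_0,\quad\text{where }N_0=\{d\in\cN(d^\star):r_d=\mu^\star\}.
\end{equation}
Write $s_d(j)$ for the value of $s_d$ at the end of epoch $j$. Then $s_d(\tau)\le\tau^2$, and
\begin{equation}\label{eq:t}
t_d(T)\le2^\tau+s_d(J)\qquad\text{for }d\ne d^\star .
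\end{equation}

\subsection{First bounds on the number of probes}

Let $\sigma$ be the largest $s\geq1$ such that $|\hat\theta_{d,s}-\theta_d|>\epsilon$ for some $d$, with $\sigma=0$ if there is none. Then $\EE[\sigma]\le2D\sum_sse^{-2s\epsilon^2}<\infty$. Hence $U=\tau^2+\sigma+1/\epsilon+1$ has a finite mean, and it does not depend on $T$.

Consider an epoch $j>\tau$, and $d\in\cC$ with $s_d>\sigma$. If $d\in N$, then by \eqref{eq:crude} it can be probed only when $s_d<j/(2\epsilon^2)$.

If $d\in N_0$, then $1-\theta_d=\Delta_d/r_d\ge4\epsilon$, so $1-\hat\theta_d\ge3\epsilon$. Also $\hat\theta_d<x/r_d$ by \eqref{eq:crude}, and $1-x/r_d\le\delta_j/\mu^\star$ by \eqref{eq:reg}. Now (K4) and \eqref{eq:j0} give $Z_d\ge s_d\,\epsilon j$. So $d$ can be probed only when $s_d<1/\epsilon$.

We conclude that
\begin{equation}\label{eq:first}
s_d(J)\le U\ \text{ for }d\notin N,\qquad s_d(J)\le U+J/(2\epsilon^2)\ \text{ for }d\in N .
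\end{equation}
With \eqref{eq:tau} and \eqref{eq:t}, this proves (a) for $d\notin N\cup\{d^\star\}$.

\subsection{The probes follow the recursion}

Define
\[
Q=U+\sum_{l\in N}\ \max_{1\le s\le J/(2\epsilon^2)}s\,|\hat\theta_{l,s}-\theta_l| .
\]
Doob's $L^2$ inequality gives $\EE[Q]=O(\sqrt J)$. Below, $C$ denotes deterministic constants that do not depend on $j$ or $J$. For $l\preceq d$ in $N$, write $A_{dl}=I^+(\theta_l,p_d)$, and note that $A_{dd}>0$.

\begin{lemma}\label{lem:lin}
At any time during the tests of an epoch $j$ with $\tau<j\le J$, and for every $d\in N$,
\[
\Big|Z_d-\sum_{l\in N,\ l\preceq d}s_lA_{dl}\Big|\le CQ .
\]
\end{lemma}

\bp Recall that $0<x/r_d<p_d<1$. By (K1) and \eqref{eq:first}, the terms of $Z_d$ with $l\in N_0$ total at most $CU$.

Let $l\in N$ with $l\preceq d$. By (K1) and \eqref{eq:reg}, replacing $x/r_d$ by $p_d$ changes the term indexed by $l$ by at most $Cj^2\delta_j\le C$.

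It remains to replace $\hat\theta_l$ by $\theta_l$. If $\theta_l=0$, they are almost surely equal. Otherwise $\theta_l\in(0,1)$. Since $I^+(\cdot,p_d)$ is convex and bounded on $[0,1]$, we have $|I^+(u,p_d)-A_{dl}|\le C|u-\theta_l|$ for all $u\in[0,1]$. Finally, $s(\hat\theta_{l,s}-\theta_l)$ changes by at most $1$ when $s$ increases by $1$. So \eqref{eq:first} gives $s_l|\hat\theta_l-\theta_l|\le Q+1\le2Q$. \ep

\begin{lemma}\label{lem:count}
For every $d\in N$ and $\tau<j\le J$, we have $|s_d(j)-z_d\beta_j|\le CQ$.
\end{lemma}

\bp We use induction on the rate within each mode. Assume the claim for all $l\prec d$ in $N$. Let $b=1-\sum_{l\in N,\,l\prec d}z_lA_{dl}$, so that $z_d=b^+/A_{dd}$.

While $d$ is tested in epoch $j$, each $l\prec d$ in $N$ has already reached its count $s_l(j)$. Lemma \ref{lem:lin} and the induction hypothesis show that, throughout this test,
\begin{equation}\label{eq:key}
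\big|(Z_d-\beta_j)-(s_dA_{dd}-b\beta_j)\big|\le CQ .
\end{equation}

\noindent\underline{Lower bound.} The test ends with $Z_d\ge\beta_j$, so $s_d(j)A_{dd}\ge b\beta_j-CQ$. Since also $s_d(j)\ge0$, we get $s_d(j)\ge z_d\beta_j-CQ$.

\medskip\noindent\underline{Upper bound.} If $d$ is not probed in epochs $\tau+1,\dots,j$, then $s_d(j)\le\tau^2\le Q$. Otherwise consider its last probe in these epochs, made in epoch $i$. Just before this probe, $s_d=s_d(j)-1$ and $Z_d<\beta_i$. Applying \eqref{eq:key} to epoch $i$ gives
\[
(s_d(j)-1)A_{dd}\le b\beta_i+CQ\le b^+\beta_j+CQ .
\]
Hence $s_d(j)\le z_d\beta_j+CQ$. The induction has at most $D$ steps, so one constant serves for all $d$. \ep

Let $d\in N$. If $J>\tau$, Lemma \ref{lem:count} gives $s_d(J)\le z_d\beta_J+CQ$. If $J\le\tau$, then $s_d(J)\le\tau^2\le Q$. By \eqref{eq:tau} and \eqref{eq:t},
\[
\EE[t_d(T)]\le z_d\beta_J+O(\sqrt J).
\]
Since $n_J\le T$ and $T/h(T)$ is nondecreasing, $\beta_J\le\log(T/h(T))+O(\log\log T)$. This proves (a), and completes the proof of Theorem \ref{th:main}. \ep

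\end{document}
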